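# A Learned-Surrogate Gradient Tracking Algorithm that Breaks the $1/\epsilon$ Barrier in Decentralized Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods for smooth finite sums over the Stiefel manifold use order $1/\epsilon$ samples and communication rounds to bring the squared gradient norm below $\epsilon$. This order is optimal for arbitrary smooth losses. In applications, however, the form of the loss is known and only the data are not. We show that this changes both exponents.

Let each of the $N$ losses have an $L$-Lipschitz gradient and be specified by about $B$ bits, and put $K=L\Delta/\epsilon$, where $\Delta$ bounds the initial gap. For $B\le K$, one algorithm needs only $O(B^{1/3}K^{2/3})$ network averages of gradient-sized messages and $O(N+B^{1/3}(NK)^{2/3})$ samples. With long messages, $O(\sqrt{BK})$ exchanges suffice. No higher smoothness or similarity between agents is assumed. Lower bounds on the Stiefel manifold show that all three rates are sharp in their respective oracle models, up to logarithms, as functions of $K$, $N$ and $B$. Local arithmetic can be exponential in $B$. For power losses it is polynomial, and the factor $B$ disappears.

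## 1 Introduction

Consider $d$ agents joined by a connected network of diameter $D$. Agent $i$ holds a set $\mathcal N_i$ of $l$ samples, and the $N=dl$ samples define the problem

$$
\min_{X\in\mathcal S_{n,p}}\ f(X):=\frac1d\sum_{i=1}^d f_i(X),\qquad f_i:=\frac1l\sum_{j\in\mathcal N_i}f^{[j]}, \tag{1.1}
$$

where $\mathcal S_{n,p}=\{X\in\mathbb R^{n\times p}: X^\top X=I_p\}$ is the Stiefel manifold.

Wang and Liu [1] set out to reduce the sampling and the communication needed for (1.1) at the same time. Their algorithm VRSGT has stated complexities $O(d\sqrt l/\epsilon)$ and $O(1/\epsilon)$. Both of their test problems, principal component analysis (PCA) and dual principal component pursuit (DPCP), have a feature that the analysis does not use: $f^{[j]}(X)=\ell(X;a_j)$, where every agent knows $\ell$ and only $a_j\in\mathbb R^n$ is local. The same holds for dictionary learning and for neural networks with orthogonal weights. We ask what the two complexities become when this feature is used.

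### 1.1 Decentralized Formulation

In one *round*, every agent may exchange a message with each neighbor. A message is *short* if it consists of $O(np)$ numbers, as in VRSGT. Summing up and broadcasting down a breadth-first spanning tree gives all agents an exact network average in $2D$ rounds. If a mixing matrix as in [1] has second largest eigenvalue modulus $\lambda<1$, then $D=O(\log d/\sqrt{1-\lambda})$, since a Chebyshev polynomial of that degree in the matrix has positive entries.

One *sample* is one oracle call, returning the value and gradient of one $f^{[j]}$ at one point. As usual in oracle complexity, computations that do not access the data are not counted. The agents start from a common $X_0\in\mathcal S_{n,p}$ with $f(X_0)-\min_{\mathcal S_{n,p}}f\le\Delta$.

**Definition 1.1.** A point $X\in\mathcal S_{n,p}$ is *$\epsilon$-stationary* if $\|\operatorname{grad}f(X)\|^2\le\epsilon$, where $\operatorname{grad}f(X)=\nabla f(X)-X\operatorname{sym}(X^\top\nabla f(X))$.

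Our iterates are feasible and common to all agents, so this quantity equals the stationarity gap of [1]. Let $\mathcal B=\{X:\|X\|_2\le1\}$.

**Assumption 1.** Every $f^{[j]}$ belongs to a class $\mathcal F$ known to all agents. Every member of $\mathcal F$ has an $L$-Lipschitz gradient on $\mathcal B$.

Write $\|g\|_*=\sup_{X\in\mathcal B}\|\nabla g(X)\|$. Let $B(t)$ be one plus the logarithm of the size of a smallest subset of $\mathcal F$ that covers $\mathcal F$ within $t$ in this seminorm. Throughout,

$$
K=L\Delta/\epsilon,\qquad \zeta=\sqrt\epsilon/1000,\qquad B=B(\zeta)<\infty .
$$

The number $B$ measures a *single* sample. If a sample is stored in $s$ bits, then $B\le1+s$. If it lies in the unit ball of $\mathbb R^s$ and $\nabla_X\ell(X;a)$ is $M$-Lipschitz in $a$, a volume argument gives $B\le1+s\log(1+2M/\zeta)$. Thus $B=O(n\log(2+1/\epsilon))$ for PCA and DPCP with normalized data, however large $N$ is.

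### 1.2 Existing Works

All rates below refer to the squared gradient norm.

**Decentralized methods on the Stiefel manifold.** Retraction-based methods were introduced by Chen et al. [2]. Retraction-free methods after [1] include gradient tracking [3], EXTRA [4] and stochastic landing [5]. To our knowledge, none has a global worst-case guarantee better than order $1/\epsilon$.

**Optimal methods for arbitrary smooth losses.** Without constraints, Luo et al. [6] obtain $O(N+\sqrt NK)$ samples and $\tilde O(K/\sqrt{1-\lambda})$ rounds. These match the lower bounds in [7, 8, 9]. Peng, Tang and Jia [10] show that the sample bound remains optimal when every loss is $L$-smooth. Fixing the dimension of the variable does not help either: gradient descent is optimal on $\mathbb R^s$ for $s\ge7$ [11].

**Higher smoothness.** Lipschitz second or third derivatives allow $\tilde O(\epsilon^{-7/8})$ or $\tilde O(\epsilon^{-5/6})$ gradients [12]; see [13] for lower bounds. Cubic regularization needs $O(\epsilon^{-3/4})$ Hessians [14]. The closest algorithmic precedents are the quasi-Newton methods of Jiang, Mokhtari and coauthors [15, 16], which learn a matrix by online learning. With a Lipschitz Hessian, they reach $O(s^{1/4}\epsilon^{-13/16})$ gradients in dimension $s$.

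**Surrogates and online learning.** Correcting a surrogate by the true gradient is classical [17] and underlies methods based on similarity [18, 19]. The gains in [18, 19] require a good surrogate to be given. Hardt and Rothblum [20] fit a synthetic data distribution to adaptive queries by multiplicative weights. We combine these ideas with regression bounds in the style of Kivinen and Warmuth [21], online chaining [22], halving [23] and recursive gradient estimation [8, 24].

### 1.3 Contributions

1. We propose learned-surrogate gradient tracking (LSGT). With short messages, it lowers the exponent of $1/\epsilon$ from $1$ to $2/3$ in both complexities (Theorem 3.2). The gain starts at $K\asymp B$ for rounds and at $K\asymp B\sqrt N$ for samples.
2. For generalized linear losses with unknown link functions, the exponent is $3/4$ (Corollary 3.3). For power losses, $O(K^{2/3})$ iterations suffice in every dimension and in polynomial time (Corollary 3.4).
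3. With long messages, the exponent for rounds is $1/2$ (Theorem 3.5). We prove matching lower bounds for samples, for evaluations of local averages, and for rounds, against randomized algorithms (Theorem 4.1).

**Table 1.** Complexity of finding an $\epsilon$-stationary point, for $B\le K$. The lower bounds hold in the ranges stated in Theorem 4.1.

| Method | Samples | Rounds |
|---|---|---|
| VRSGT [1] | $O(d\sqrt l/\epsilon)$ | $O(1/\epsilon)$ |
| Unconstrained, arbitrary losses [6] | $O(N+\sqrt NK)$ | $\tilde O(K/\sqrt{1-\lambda})$ |
| LSGT, short messages | $O(N+\min\{\sqrt NK,\ B^{1/3}(NK)^{2/3}\})$ | $O(DB^{1/3}K^{2/3})$ |
| Long messages | $O(N\sqrt{BK})$ | $O(D\sqrt{BK})$ |
| Lower bounds | $\tilde\Omega(B^{1/3}(NK)^{2/3})$ | $\tilde\Omega(D\sqrt{BK})$ |

### 1.4 Notations

The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the spectral norm, and $\operatorname{sym}(A)=(A+A^\top)/2$. We write

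$$R_g(Z,X)=g(Z)-g(X)-\langle\nabla g(X),Z-X\rangle .$$

Logarithms are natural. In our results, $O(\cdot)$ hides only absolute constants, and a tilde also hides logarithms.

## 2 Algorithm Design

A gradient step has length about $\sqrt\epsilon/L$, because the gradient cannot be predicted any farther. LSGT takes steps of a larger length $r$, guided by a surrogate fitted to past gradient differences. The total squared prediction error will be about $BL^2r^2$, independently of $N$. Hence about $BL^2r^2/\epsilon$ steps are mispredicted, while about $\Delta/(r\sqrt\epsilon)$ well-predicted steps exhaust the gap. Balancing the two counts gives $B^{1/3}K^{2/3}$. The lemmas of this section are proved in Appendix A.

### 2.1 Surrogate Learning

Fix $r>0$. Two points $X,X^+\in\mathcal S_{n,p}$ with $\|X^+-X\|\le r$ define the linear *secant operator*

$$
\Phi g=\big(\nabla g(X^+)-\nabla g(X),\ r^{-1}R_g(X^+,X)\big)\in\mathbb R^{n\times p}\times\mathbb R .
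$$

Since $\mathcal B$ is convex,

$$
\|\Phi g\|\le3\|g\|_*,\qquad \|\Phi g\|\le2r\operatorname{Lip}(\nabla g). \tag{2.1}
$$

We use parameter sets $\Theta$ of two kinds. The first is a product of simplices, with $V$ a weighted sum of Kullback–Leibler divergences and $\theta_0$ uniform. The second is a Euclidean space, with $V$ a multiple of the squared distance and $\theta_0=0$.

**Definition 2.1.** A *surrogate family of width $\Gamma$* is a linear map $\theta\mapsto g_\theta$ into functions with Lipschitz gradient on $\mathcal B$ such that:

- **(S1)** $\|\Phi(g_\theta-g_{\theta'})\|^2\le2V(\theta,\theta')$ for all $\theta,\theta'\in\Theta$ and all secant operators $\Phi$.
- **(S2)** Every $g\in\operatorname{conv}\mathcal F$ has a $\theta^*\in\Theta$ with $\|g-g_{\theta^*}\|_*\le\zeta$ and $V(\theta^*,\theta_0)\le\Gamma^2$.

**Lemma 2.2.** Let $\bar s\ge0$ be the least integer with $2^{\bar s}\zeta\ge Lr$, and put $\zeta_s=2^{\bar s-s}\zeta$. There is a surrogate family of width

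$$
\Gamma=2Lr\sqrt{B(\zeta_0)}+6\sum_{s=1}^{\bar s}\zeta_s\sqrt{B(\zeta_s)}\ \le\ 14Lr\sqrt B .
$$

Given an observation $y$ of a secant, we update the parameter by the mirror descent step

$$
\mathcal U(\theta;\Phi,y)=\arg\min_{\vartheta\in\Theta}\ \big\{\langle\Phi g_\theta-y,\Phi g_\vartheta\rangle+V(\vartheta,\theta)\big\}.
$$

**Lemma 2.3.** For arbitrary sequences $\Phi_k$ and $y_k$, let $\theta_{k+1}=\mathcal U(\theta_k;\Phi_k,y_k)$. Then every $g\in\operatorname{conv}\mathcal F$ satisfies

$$
\sum_{k<J}\|\Phi_k(g_{\theta_k}-g)\|^2\le4\Gamma^2+54J\zeta^2+4\sum_{k<J}\|y_k-\Phi_kg\|^2 .
$$

### 2.2 Corrected Surrogate Steps

Given $X_k\in\mathcal S_{n,p}$, a gradient estimate $S_k$, and a function $g_k$ with Lipschitz gradient on $\mathcal B$, define

$$
m_k(X)=\langle S_k,X-X_k\rangle+R_{g_k}(X,X_k).
$$

**Lemma 2.4.** (a) Finitely many gradient steps on $m_k$ produce $X_{k+1}\in\mathcal S_{n,p}$ with $\|X_{k+1}-X_k\|\le r$, $m_k(X_{k+1})\le0$, and

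$$
\|\operatorname{grad}m_k(X_{k+1})\|\le\sqrt\epsilon/2\quad\text{or}\quad m_k(X_{k+1})\le-r\sqrt\epsilon/4 .
$$

(b) Let $\Phi_k$ be the secant operator of $X_k,X_{k+1}$, and put $\omega_k=\|S_k-\nabla f(X_k)\|+\|\Phi_k(g_k-f)\|$. The number of $k<J$ for which $X_{k+1}$ is not $\epsilon$-stationary is at most

$$
\frac{4\Delta}{r\sqrt\epsilon}+\frac8{\sqrt\epsilon}\sum_{k<J}\omega_k .
$$

The steps in (a) need neither samples nor communication.

### 2.3 Algorithmic Development

All agents keep identical copies of $X_k$, $S_k$ and a global parameter $\theta_k$. The owner of sample $j$ may also keep a local parameter $\theta_k^{[j]}$, which is never transmitted. Fix an integer period $q\ge1$.

**Step 1: $X$-update.** Every agent computes the same $X_{k+1}$ by Lemma 2.4(a), with $g_k=g_{\theta_k}$.

**Step 2: $S$-update.** Each sample enters a batch $I_k$ independently with probability $1/q$. One network average gives

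$$
y_k=\frac1N\sum_{j=1}^N\Big(P_k^{[j]}+q\,\mathbf 1_{\{j\in I_k\}}\big(\Phi_kf^{[j]}-P_k^{[j]}\big)\Big).
$$

Then $S_{k+1}$ is $S_k$ plus the matrix part of $y_k$. There are two options for the predictions and the period.

- *Option I:* $P_k^{[j]}=\Phi_kg_{\theta_k^{[j]}}$ and $q\le N^{1/3}$.
- *Option II:* $P_k^{[j]}=0$ and $q=\max\{1,\lfloor\sqrt N\zeta/(Lr)\rfloor\}$.

**Step 3: $\theta$-update.** Set $\theta_{k+1}=\mathcal U(\theta_k;\Phi_k,y_k)$. Under Option I, also set $\theta_{k+1}^{[j]}=\mathcal U(\theta_k^{[j]};\Phi_k,\Phi_kf^{[j]})$ for $j\in I_k$, and leave the other local parameters unchanged.

> **Algorithm 1 (LSGT).**
> **Input:** $X_0$, $r$, $q$, $J$ and a surrogate family.
> 1. Set the global and local parameters to $\theta_0$.
> 2. For $k=0,\dots,J-1$: if $q$ divides $k$, reset $S_k=\nabla f(X_k)$; then perform Steps 1–3.
> 3. Output $X_{\hat k}$, for a common $\hat k$ drawn uniformly from $\{1,\dots,J\}$.

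Each iteration takes at most two network averages of short messages. For $q=1$ we have $y_k=\Phi_kf$, so the method needs no local parameters and uses only values and gradients of the averages $f_i$.

## 3 Convergence Analysis

Assumption 1 holds throughout this section. The proofs are in Appendix B.

**Theorem 3.1.** Run LSGT with a surrogate family of width $\Gamma$ and

$$
J=\left\lceil\frac{16\Delta}{r\sqrt\epsilon}+\frac{2\cdot10^5\,\Gamma^2}{\epsilon}\right\rceil .
$$

Under either option, the output is $\epsilon$-stationary with probability at least $1/2$. The method takes $O(DJ)$ rounds of short messages and at most $N+3NJ/q$ samples in expectation.

One full gradient checks the output. Restarting after a failure therefore gives an $\epsilon$-stationary point almost surely, at the same order of expected cost. Optimizing $r$ yields the main result.

**Theorem 3.2.** If $B\le K$, then LSGT finds an $\epsilon$-stationary point using, simultaneously and in expectation,

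$$
O\big(DB^{1/3}K^{2/3}\big)\ \text{rounds of short messages}
$$

and

$$
O\big(N+\min\{\sqrt NK,\ B^{1/3}(NK)^{2/3}\}\big)\ \text{samples}.
$$

The next class is infinite-dimensional, since every sample may have its own unknown link function. Let $x_1,\dots,x_p$ be the columns of $X$.

**Corollary 3.3.** Let $\mathcal F$ consist of all functions $\sum_{c=1}^p\phi(a^\top x_c)$ with $\|a\|\le1$, $|\phi'(0)|\le L$ and $\phi'$ $L$-Lipschitz. Put $n'=n\log(2+L\sqrt p/\zeta)$. Then Theorem 3.1 applies with

$$
J=O\big(1+n'^{1/3}K^{2/3}+p^{1/4}L\sqrt\Delta\,\epsilon^{-3/4}\big)
$$

and $O(N+N^{2/3}J)$ samples.

**Corollary 3.4.** Let $\nu\ge2$ be an integer and $L=\nu(\nu-1)$. Let $\mathcal F$ consist of the functions $w\sum_{c=1}^p(a^\top x_c)^\nu$ with $|w|\le1$ and $\|a\|\le1$. Then Theorem 3.1 applies with $J=O(1+K^{2/3})$. For $q=1$, the number of arithmetic operations and polar decompositions is polynomial in $n$, $N$, $\nu$, $K$ and $1/\epsilon$.

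This covers cubic objectives, $\ell_4$ dictionary learning and kurtosis maximization. It also covers PCA, for which specialized Krylov methods are faster. The update of $\theta$ is here a tensor secant update, related to [25].

**Theorem 3.5.** If message length is unrestricted, a deterministic method finds an $\epsilon$-stationary point in $O(D(1+\sqrt{BK}))$ rounds with $O(N(1+\sqrt{BK}))$ samples.

## 4 Lower Bounds

The algorithms below may be randomized, may query infeasible points, and may compute without limit. Their output may be formed from the pooled information of all agents. Costs are worst-case.

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $L>0$, $K\ge1$, $0<\epsilon\le L^2/K^2$ and $\Delta=K\epsilon/L$. Let $Q\ge2dK$ and $b\ge C\log Q$ be integers, and let $n\ge\max\{p,CK\log Q\}$. In each case below there are a point $X_0$ and a finite class $\mathcal F$ of $L$-smooth functions on $\mathcal B$, with

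$$\log|\mathcal F|\le Cb\log^2Q,$$

such that the stated bound holds for every algorithm that makes at most $Q$ oracle calls and succeeds with probability at least $1/2$ on all instances with losses in $\mathcal F$ and gap at most $\Delta$.

1. **Samples.** If $Q\ge2NK$ and $Cb\sqrt N\le K\le bN^2/\log^2Q$, the algorithm needs at least $c\,b^{1/3}(NK)^{2/3}$ samples.
2. **Local averages.** If $K\ge Cb$, $l\ge Q^5$, and the oracle returns only values and gradients of the $f_i$, the algorithm needs at least $c\,b^{1/3}K^{2/3}$ successive batches of calls.
3. **Rounds.** If $Cb\le K\le bN^2$ and two sets of at least $d/4$ agents lie at distance $D_0\ge1$, the algorithm needs at least $c\,D_0\sqrt{bK}$ rounds, whatever the message length.

The proof is in Appendix C. Up to logarithms, part 1 matches Theorem 3.2, and part 2 matches LSGT with $q=1$. Part 3 matches Theorem 3.5 when $D_0\asymp D$, as on rings and stars.

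The condition on $\epsilon$ is equivalent to $\Delta\le L/K$ and serves to fit the hard instance on the manifold. The theorem therefore rules out better guarantees in terms of $K$, $N$ and $B$. It does not rule out further gains from compactness when $\Delta/L$ is fixed. For unconstrained problems the condition is unnecessary (Remark C.3).

## 5 Concluding Remarks

The $1/\epsilon$ barrier for (1.1) relies on losses whose description length grows like $1/\epsilon$. When each sample has a short description, the agents can learn enough from aggregated values and gradients to lower both complexities polynomially.

Outside Corollary 3.4, these are results about information and communication. The surrogate may have $e^{O(B)}$ terms, and we have not optimized constants or run experiments. Three questions remain open: which other losses admit efficient surrogates, whether the round count of Theorem 3.5 is attainable with short messages or optimal sampling, and whether Theorem 4.1 extends to $\Delta\asymp L$.

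## Appendix A. Proofs of the Lemmas in Section 2

**Proof of Lemma 2.2.** Let $\mathcal F_s\subset\mathcal F$ be a smallest $\zeta_s$-cover, and let $\pi_s$ map $\mathcal F$ to a nearest element of $\mathcal F_s$. Put

$$\mathcal G_0=\mathcal F_0,\qquad \mathcal G_s=\{g-\pi_{s-1}g:g\in\mathcal F_s\}\quad(1\le s\le\bar s).$$

By (2.1), $\|\Phi g\|\le\rho_s$ on $\mathcal G_s$, where $\rho_0=2Lr$ and $\rho_s=6\zeta_s$ for $s\ge1$. Write $B_s=B(\zeta_s)$, so that $\Gamma=\sum_s\rho_s\sqrt{B_s}$.

Let $\theta=(\theta^s)$ consist of one probability vector on each $\mathcal G_s$, and define

$$
g_\theta=\sum_s\sum_{g\in\mathcal G_s}\theta^s(g)\,g,\qquad V(\theta,\vartheta)=\sum_sc_s\operatorname{KL}(\theta^s\|\vartheta^s),\qquad c_s=\frac{\Gamma\rho_s}{\sqrt{B_s}} .
$$

Since $\sum_s\rho_s^2/c_s=1$, the Cauchy–Schwarz and Pinsker inequalities give

$$
\|\Phi(g_\theta-g_\vartheta)\|^2\le\Big(\sum_s\rho_s\|\theta^s-\vartheta^s\|_1\Big)^2\le\sum_sc_s\|\theta^s-\vartheta^s\|_1^2\le2V(\theta,\vartheta).
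$$

This is (S1).

Every $g\in\mathcal F$ is within $\zeta$ of $\pi_{\bar s}g$. Applying $\pi_{\bar s-1},\dots,\pi_0$ in turn and telescoping writes $\pi_{\bar s}g$ as a sum of one element from each $\mathcal G_s$. Convex combinations then give the approximation in (S2). Moreover, $V(\theta,\theta_0)\le\sum_sc_sB_s=\Gamma^2$ for every $\theta$.

Finally, $B_s\le B$ and $\sum_{s\ge1}\zeta_s\le2Lr$, so $\Gamma\le14Lr\sqrt B$. ∎

**Proof of Lemma 2.3.** Take $\theta^*$ from (S2). Put $a_k=\Phi_kg_{\theta_k}-y_k$, $a_k^*=\Phi_kg_{\theta^*}-y_k$ and $V_k=V(\theta^*,\theta_k)$. Optimality of $\theta_{k+1}$ and the three-point identity for Bregman divergences give

$$
\langle a_k,\Phi_k(g_{\theta_{k+1}}-g_{\theta^*})\rangle\le V_k-V_{k+1}-V(\theta_{k+1},\theta_k).
$$

By (S1),

$$
\langle a_k,\Phi_k(g_{\theta_k}-g_{\theta_{k+1}})\rangle\le\tfrac12\|a_k\|^2+V(\theta_{k+1},\theta_k).
$$

The left sides add up to $\langle a_k,a_k-a_k^*\rangle$. Rearranging the sum yields

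$$
\|a_k-a_k^*\|^2\le\|a_k^*\|^2+2(V_k-V_{k+1}). \tag{A.1}
$$

By (2.1), $\|\Phi_k(g-g_{\theta^*})\|\le3\zeta$. Hence

$$
\|a_k^*\|^2\le2\|y_k-\Phi_kg\|^2+18\zeta^2,\qquad \|\Phi_k(g_{\theta_k}-g)\|^2\le2\|a_k-a_k^*\|^2+18\zeta^2 .
$$

Sum (A.1) over $k<J$ and use $V_0\le\Gamma^2$. ∎

**Proof of Lemma 2.4.** (a) Let $\xi$ be tangent at $Z\in\mathcal S_{n,p}$, and let $Z^+$ be the polar factor of $Z+\xi$. Since $(Z+\xi)^\top(Z+\xi)=I+\xi^\top\xi$, all singular values of $Z+\xi$ are at least one. Thus $Z^+$ is its projection onto the convex set $\mathcal B$, and

$$\|Z^+-Z\|\le\|\xi\|,\qquad \|Z^+-Z-\xi\|\le\|\xi\|^2/2 .$$

Choose a positive $\Lambda\ge\|m_k\|_*+\operatorname{Lip}(\nabla m_k)$, and set $M=\lceil2r\Lambda/\sqrt\epsilon\rceil$ and $\eta=r/M$. Start at $Z=X_k$. While $G=\operatorname{grad}m_k(Z)$ has norm above $\sqrt\epsilon/2$, and at most $M$ times, replace $Z$ by $Z^+$ with $\xi=-\eta G/\|G\|$. Each step moves by at most $\eta$ and satisfies

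$$
m_k(Z^+)\le m_k(Z)-\eta\|G\|+\Lambda\eta^2/2\le m_k(Z)-\eta\sqrt\epsilon/4 .
$$

Since $m_k(X_k)=0$, the last point has the stated properties.

(b) The definitions give

$$
f(X_{k+1})-f(X_k)\le m_k(X_{k+1})+r\omega_k,\qquad \|\nabla f(X_{k+1})-\nabla m_k(X_{k+1})\|\le\omega_k .
$$

Let $\chi_k$ indicate that $X_{k+1}$ is not $\epsilon$-stationary. The Riemannian gradient is an orthogonal projection of the Euclidean one. So if $\chi_k=1$, either $\omega_k>\sqrt\epsilon/2$ or $m_k(X_{k+1})\le-r\sqrt\epsilon/4$. In all cases,

$$
\frac{r\sqrt\epsilon}4\chi_k\le-m_k(X_{k+1})+r\omega_k\le f(X_k)-f(X_{k+1})+2r\omega_k .
$$

Sum over $k<J$. ∎

## Appendix B. Convergence Analysis

**Proof of Theorem 3.1.** Put $E=4\Gamma^2+54J\zeta^2$ and $e_k=y_k-\Phi_kf$. The operator $\Phi_k$ and the predictions are fixed before $I_k$ is drawn. Hence the $e_k$ are martingale differences, and

$$
\mathbb E\|e_k\|^2=\frac{q-1}{N^2}\sum_j\mathbb E\|\Phi_kf^{[j]}-P_k^{[j]}\|^2=\frac{q(q-1)}{N^2}\,\mathbb E\sum_{j\in I_k}\|\Phi_kf^{[j]}-P_k^{[j]}\|^2. \tag{B.1}
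$$

We claim that

$$
q\sum_{k<J}\mathbb E\|e_k\|^2\le E. \tag{B.2}
$$

Under Option I, apply Lemma 2.3 to sample $j$ along the iterations with $j\in I_k$. Its observations are exact, so its squared prediction errors at those iterations sum to at most $E$. The last expression in (B.1) then bounds the left side of (B.2) by $q^3E/N\le E$. Under Option II, (2.1) and the middle expression bound it by $4q(q-1)JL^2r^2/N\le4J\zeta^2\le E$. This proves the claim.

The error $S_k-\nabla f(X_k)$ is the sum of the matrix parts of the $e_t$ since the last reset. Each $e_t$ occurs in fewer than $q$ such sums. Orthogonality of martingale differences and (B.2) give

$$\sum_{k<J}\mathbb E\|S_k-\nabla f(X_k)\|^2\le E .$$

Since $f\in\operatorname{conv}\mathcal F$, Lemma 2.3 and (B.2) also give $\sum_{k<J}\mathbb E\|\Phi_k(g_{\theta_k}-f)\|^2\le5E$. By Minkowski's inequality,

$$
\frac1J\sum_{k<J}\mathbb E\,\omega_k^2\le\frac{(1+\sqrt5)^2E}J\le\frac{44\Gamma^2}J+594\zeta^2\le\frac\epsilon{1024}.
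$$

By Lemma 2.4(b), the failure probability is at most

$$\frac{4\Delta}{r\sqrt\epsilon J}+\frac8{32}\le\frac12 .$$

The resets use $N\lceil J/q\rceil$ samples, and the batches use $2NJ/q$ in expectation. ∎

**Proof of Theorem 3.2.** Use Lemma 2.2 with $r=\sqrt\epsilon\,(K/B)^{1/3}/L$. Then

$$\frac{\Delta}{r\sqrt\epsilon}=B^{1/3}K^{2/3},\qquad \frac{\Gamma^2}\epsilon\le196B^{1/3}K^{2/3},$$

so $J=O(B^{1/3}K^{2/3})$. Option I with $q=\lfloor N^{1/3}\rfloor$ gives $NJ/q\le2N^{2/3}J$. Option II gives $NJ/q\le2\sqrt NJLr/\zeta=O(\sqrt NK)$. Choose the better option. ∎

**Proof of Corollary 3.3.** The gradient of the loss is $a\,\phi'(X^\top a)^\top$, with $\phi'$ applied entrywise, and it is $L$-Lipschitz. Two members of the class differ in $\|\cdot\|_*$ by at most

$$3L\sqrt p\,\|a-\tilde a\|+\sqrt p\,\sup_{[-1,1]}|\phi'-\tilde\phi'| .$$

The admissible $\phi'$ have a uniform $t$-cover of logarithmic size $O(1+L/t)$, obtained by recording rounded increments on a grid of spacing proportional to $t/L$. Hence $B(t)=O(n'+L\sqrt p/t)$ for $t\ge\zeta$.

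Summing the geometric series in Lemma 2.2 gives $\Gamma^2=O(L^2r^2n'+L^2r\sqrt p)$. Now apply Theorem 3.1 with Option I, $q=\lfloor N^{1/3}\rfloor$ and

$$
r=L^{-1}\min\big\{\sqrt\epsilon\,(K/n')^{1/3},\ \sqrt\Delta\,(\epsilon/p)^{1/4}\big\}.\qquad∎
$$

**Proof of Corollary 3.4.** For $\theta\in(\mathbb R^n)^{\otimes\nu}$, let $g_\theta(X)=\sum_c\langle\theta,x_c^{\otimes\nu}\rangle$. On $\mathcal B$ its Hessian is block diagonal, with norm at most $L\|\theta\|$. Every member of $\operatorname{conv}\mathcal F$ equals some $g_{\theta^*}$ with $\|\theta^*\|\le1$. By (2.1), the choice $V(\theta,\vartheta)=2L^2r^2\|\theta-\vartheta\|^2$ gives a surrogate family with $\Gamma^2=2L^2r^2$. Taking $r=\sqrt\epsilon K^{1/3}/L$ gives $J=O(1+K^{2/3})$.

Each update adds $O(\nu p)$ rank-one tensors to $\theta_k$, so $\theta_k$ can be stored and evaluated in factored form. For $q=1$, inequality (A.1) holds with $a_k^*=0$ and gives $\|\theta_k\|\le2$. Thus the number $M$ of inner steps in the proof of Lemma 2.4 is polynomially bounded. ∎

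**Proof of Theorem 3.5.** At each iterate, flood the values and gradients of all losses, and set $S_k=\nabla f(X_k)$. Fix a smallest $\zeta$-cover of $\mathcal F$. Let $\mathcal V_k^{[j]}$ consist of its members $g$ with $\|\Phi_t(g-f^{[j]})\|\le3\zeta$ for all $t<k$. By (2.1), this set is never empty. Let $g_k^{[j]}$ be its mean, and take the step of Lemma 2.4 with $g_k=N^{-1}\sum_jg_k^{[j]}$.

Splitting $\mathcal V_k^{[j]}$ into surviving and discarded members gives

$$
\|\Phi_k(g_k^{[j]}-f^{[j]})\|\le3\zeta+4Lr\Big(1-\frac{|\mathcal V_{k+1}^{[j]}|}{|\mathcal V_k^{[j]}|}\Big)\le3\zeta+4Lr\log\frac{|\mathcal V_k^{[j]}|}{|\mathcal V_{k+1}^{[j]}|}.
$$

Hence $\sum_{k<J}\omega_k\le3J\zeta+4LrB$.

Take $r=\sqrt{\Delta/(LB)}$ and $J=\lceil40\sqrt{BK}\rceil$. By Lemma 2.4(b), at most $36\sqrt{BK}+0.024J<J$ of the iterates $X_1,\dots,X_J$ fail to be $\epsilon$-stationary. The agents know the exact gradients and can select a stationary one. ∎

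## Appendix C. Proof of Theorem 4.1

Gated chains and the bounded radial map below come from [7]. Spreading a hidden direction over weakly informative samples follows [10], and alternating links between distant agents is standard [9]. The additional tasks here are to give every loss a short description and to hide all stationary points on the manifold, including maxima.

### C.1 A chain on the Stiefel manifold

Let $z=(z_1,\dots,z_T)\in(\mathbb R^m)^T$ and $\varrho(v)=v/\sqrt{1+\|v\|^2}$. Fix a smooth nondecreasing $\Psi$ that is $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. A *link* in layer $t$, with a unit *gate* $u$ and *payload* $(w_0,w)$, is the function

$$
\Psi\big(\langle u,\varrho(z_{t-1})\rangle\big)\big(w_0+\langle w,\varrho(z_t)\rangle\big),\qquad |w_0|\le2,\quad \|w\|\le1 .
$$

In layer 1 the first factor is replaced by $1$. A point *opens* the gate if $\langle u,\varrho(z_{t-1})\rangle\ge0.8$. Otherwise the link vanishes near that point.

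A *table* is a finite sum of links, with at most one in layer 1, such that the gates of different links in one layer have inner product at most $1/4$. No point opens two such gates, since that would force $\|u+u'\|\ge1.6>\sqrt{2.5}$. Each link has absolutely bounded first and second derivatives and involves only two adjacent blocks. Hence every table $h$ satisfies

$$
\|\nabla h\|\le C_0\sqrt T,\qquad \|\nabla^2h\|_2\le C_0 \tag{C.1}
$$

for an absolute $C_0\ge1$.

For unit vectors $u_t$ and numbers $\gamma_t\in[1/2,2]$, define the *chain*

$$
F(z)=\sum_{t=1}^T\Psi(y_{t-1})(2+\gamma_ty_t),\qquad y_t=\langle u_t,\varrho(z_t)\rangle,\quad y_0=1 .
$$

Then $0\le F\le4T$, and $F/2$ is a table. Put $\beta=10^{-4}$.

**Lemma C.1.** If $y_T<0.9$ and $0<\mu\le3\beta$, then $\|\nabla F(z)-\mu z\|\ge\mu/2$.

*Proof.* Take the first $t$ with $y_t<0.9$. Block $t$ of $\nabla F-\mu z$ is $a\nabla y_t-\mu z_t$ with $a\ge\gamma_t\ge1/2$. Put $\tau=\mu/a\le10^{-3}$, $v=\nabla y_t-\tau z_t$ and $A=\sqrt{1+\|z_t\|^2}$. It suffices to show that $\|v\|\ge\tau/2$. Direct computation gives

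$$
\langle v,z_t\rangle=\frac{y_t}{A^2}-\tau\|z_t\|^2,\qquad \langle v,u_t\rangle=\frac{1-y_t^2}A-\tau Ay_t .
$$

If $\tau\|z_t\|^4\ge2$, the first identity gives $\|v\|\ge\tau\|z_t\|/2\ge\tau/2$. Otherwise $\tau A^2\le\tau+\sqrt{2\tau}\le1/20$. The second identity then gives $\langle v,u_t\rangle\ge\tau A\,(20(1-y_t^2)-y_t)\ge\tau$, because $-1\le y_t\le0.9$. ∎

Write the first column of $X$ as $(x_0,x)\in\mathbb R\times\mathbb R^{n-1}$, where $n-1\ge mT$ and tables ignore surplus coordinates. Let $X_0$ have first column $(-1,0)$. For $\alpha\in(0,1]$, associate with a table $h$ the loss

$$
f_h(X)=c_0L\,x_0\big(\alpha\beta+\sigma^2h(x/\sigma)\big),\qquad c_0=\frac1{2C_0},\quad \sigma=\frac{6\sqrt\epsilon}{c_0\beta\alpha L}.
$$

**Lemma C.2.** There is an absolute $c_1\in(0,1]$ such that the following holds if $1\le T\le c_1\alpha K$ and $\Delta\le L/K$. Every $f_h$ has an $L$-Lipschitz gradient on $\mathcal B$. If the tables of the $N$ samples average to $\alpha F$, then the initial gap is at most $\Delta$, and every $\epsilon$-stationary point has $y_T\ge0.9$ at $z=x/\sigma$.

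*Proof.* Since $\alpha K\ge1$, we have $\Delta\le\alpha L$. Also

$$
\sigma^2T\le\frac{36c_1}{c_0^2\beta^2}\cdot\frac\Delta{\alpha L}.
$$

For small $c_1$ this gives

$$4\sigma^2T\le\beta,\qquad 2C_0\sigma\sqrt T\le\beta/4,\qquad 4c_0\alpha L\sigma^2T\le\Delta .$$

By (C.1), the Hessian of $f_h$ on $\mathcal B$ has norm at most $c_0LC_0(1+\sigma\sqrt T)\le L$.

The objective is $f=c_0\alpha L\,x_0P(x)$, where $P=\beta+\sigma^2F(x/\sigma)$. Thus $\beta\le P\le2\beta$ and $\|\nabla P\|\le\beta/4$. The initial gap is at most $4c_0\alpha L\sigma^2T\le\Delta$.

By Lagrange's identity, the gradient of $x_0P(x)$ on the unit sphere has norm at least $\|x_0^2\nabla P-Px\|$. If $\|x\|\ge1/2$, this is at least $\beta/4$. Otherwise $x_0^2\ge3/4$, and it equals

$$x_0^2\sigma\|\nabla F(z)-\mu z\|,\qquad \mu=P/x_0^2\in[\beta,3\beta].$$

If $y_T<0.9$, Lemma C.1 and $\sigma\le1$ therefore give the lower bound $\beta\sigma/4$ in both cases.

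Finally, consider a function of the first column with Euclidean gradient $g$ in that column. Its squared Riemannian gradient norm on $\mathcal S_{n,p}$ is

$$\|(I-XX^\top)g\|^2+\tfrac12\sum_{c\ge2}\langle Xe_c,g\rangle^2,$$

which is at least half the squared norm on the sphere. Hence $y_T<0.9$ implies $\|\operatorname{grad}f\|\ge c_0\alpha L\beta\sigma/(4\sqrt2)>\sqrt\epsilon$. ∎

**Remark C.3.** Without constraints, start at $0$ and use $f_h(x)=c_0L(\alpha\beta\|x\|^2/2-\sigma^2h(x/\sigma))$. Lemma C.1 with $\mu=\beta$ gives the same conclusions, with no restriction on $\Delta/L$.

### C.2 Three distributions of the chain

Take $m=\lceil C_1\log Q\rceil$ with $C_1$ large. Below, $c_2$ is a small absolute constant, and the constant $C$ of the theorem is chosen last. In each part, $b\le T\le K$ and $n\ge1+mT$.

By Hoeffding's inequality, at most a fraction $e^{-m/32}$ of the vectors in $\{\pm m^{-1/2}\}^m$ have inner product above $1/4$ with a given one. Greedy selection therefore gives a code $\mathcal C$ of $100Q^2$ such vectors with pairwise inner products at most $1/4$. A point opens at most one gate from $\mathcal C$ in each layer.

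In each part we fix the random bits of the algorithm, draw a random instance, and simulate the algorithm with some links deleted from the oracle answers. We enforce its budget, and let it act arbitrarily on answers inconsistent with $\mathcal F$. If no query opens a deleted link of the queried function, the simulation agrees with the true run. It suffices to show that, with probability at least $3/4$, the instance is admissible, the runs agree, and the output has $y_T<0.9$. By Lemma C.2, this contradicts success probability $1/2$ on every admissible instance.

**Proof of part 1.** Set

$$
T=\big\lfloor c_2(bK^2/N)^{1/3}\big\rfloor,\qquad k=\Big\lfloor\frac{bN}{12T}\Big\rfloor,\qquad M=\lfloor N/k\rfloor,\qquad \alpha=\frac{\sqrt k}N .
$$

For small $c_2$, the hypotheses give $C_1\log Q\le k\le N$. They also give $\alpha\ge\sqrt{b/(24TN)}$, and hence $T\le c_1\alpha K$.

*The instance.* Form $k$ disjoint groups of $M$ samples. For each layer $t$ and group $s$, independently choose a uniform owner in the group and a uniform $\xi_{t,s}\in\{\pm m^{-1/2}\}^m$. Write

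$$k^{-1/2}\sum_s\xi_{t,s}=\gamma_tu_t,\qquad \gamma_t\ge0,\quad\|u_t\|=1,$$

with a fixed choice of $u_t$ if the sum is zero. Give the owner the link in layer $t$ with gate $u_{t-1}$ and payload $(2/\sqrt k,\xi_{t,s})$. The tables average to $\alpha F$.

Let $\mathcal F$ consist of the losses of all tables with at most $b$ links of this form, at most one per layer. There are at most $(k+1)^m$ gates and $2^m$ payloads, so $\log|\mathcal F|=O(b\log^2Q)$. The number of links of a sample is binomial with mean at most $T/M\le b/6$. It exceeds $b$ with probability at most $2^{-b}$.

We use the following case of [26, Theorem 3.1.1]. For every $h\ge1$, a sum of $h$ independent uniform vectors from $\{\pm m^{-1/2}\}^m$ satisfies

$$
\Pr\Big(\tfrac12\sqrt h\le\Big\|\sum_{i\le h}\xi_i\Big\|\le2\sqrt h\Big)\ge1-2e^{-c'm}, \tag{C.2}
$$

with $c'>0$ absolute. In particular, all $\gamma_t$ lie in $[1/2,2]$, except with probability $2Te^{-c'm}$.

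*The simulation.* Put $H=\lfloor kM/1000\rfloor\ge N/4000$, and suppose the algorithm makes fewer than $TH$ calls. Treat its output as one more query, and split the queries into $T$ phases of length at most $H$. In phase $t$, delete all layers after $t$. The answers then depend on layer $t$ only through the owners queried in this phase and their payloads.

*Few owners are found.* While fewer than half the samples of a group have been queried in phase $t$, a query there finds the owner for the first time with conditional probability at most $2/M$. By Chernoff's bound, there are at most $k/125$ such discoveries, except with probability $e^{-k/500}$. At most $2H/M\le k/500$ groups have at least half their samples queried. So at most $k/100$ owners of layer $t$ are found in phase $t$.

*No gate opens early.* In order of discovery, the found vectors $\xi_{t,s}$ are independent and uniform. By (C.2), all their partial sums with at most $k/100$ terms have norm at most $0.2\sqrt k$, except with probability $2ke^{-c'm}$.

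Condition on the history before a query $z$. The vectors not yet found are still independent and uniform. Hoeffding's inequality gives

$$
\Big\langle k^{-1/2}\sum_{s\text{ not found}}\xi_{t,s},\ \varrho(z_t)\Big\rangle\le0.1,
$$

except with probability $e^{-m/200}$. Outside these exceptional events, $\gamma_ty_t\le0.3$, so $y_t\le0.6$. The same bound holds in all later layers, where nothing has been found.

There are at most $Q^2$ pairs of a query and a layer, and $Tk\le Q$. For large $C_1$ and $C$, all the exceptional probabilities, including $N2^{-b}$, sum to at most $1/4$. Outside these events no deleted link is opened, and the output has $y_T\le0.6$. Thus at least $TH\ge c\,b^{1/3}(NK)^{2/3}$ samples are needed. ∎

**Proof of part 2.** Let $T=\lfloor c_2b^{1/3}K^{2/3}\rfloor$ and $\gamma_t=1$. Draw the $u_t$ independently and uniformly from $\mathcal C$.

*The instance.* Index coordinates by triples $(t,i,u)$ with $0\le i\le m$ and $u\in\mathcal C$, using a single dummy $u$ for $t=1$. A vector $v$ with entries in $[-1,1]$ defines a table, linearly in $v$: the link in layer $t$ with gate $u$ has payload

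$$\big(2v_{t,0,u},\ m^{-1/2}(v_{t,i,u})_{i=1}^m\big).$$

The chain corresponds to a vector with entries in $\{0,\pm1\}$ and exactly one nonzero entry for each pair $(t,i)$.

Partition the pairs $(t,i)$ into $O(bm)$ groups of size at most $s=\lceil T/b\rceil$. Pad the coordinates of each group to a common power of two $M\le2s|\mathcal C|$, and let $h_1,\dots,h_M$ be the rows of a Hadamard matrix. The restriction $v$ of the chain vector to a group satisfies

$$
Mv=\sum_a\langle v,h_a\rangle h_a,\qquad \sum_a|\langle v,h_a\rangle|\le M\|v\|\le M\sqrt s .
$$

The coefficients are integers, so $Mv$ is a sum of at most $M\sqrt s$ signed rows.

We have $l\ge Q^5\ge M\sqrt s$. Repeat this list of rows $\lfloor l/(M\sqrt s)\rfloor$ times and pad it with zero vectors to length $l$. Its average is $\alpha v$, where

$$
\alpha=\frac Ml\Big\lfloor\frac l{M\sqrt s}\Big\rfloor\ge\frac1{2\sqrt s}\ge\sqrt{\frac b{8T}} .
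$$

Concatenating over the groups gives $l$ tables with average $\alpha F$, and $T\le c_1\alpha K$. Give these tables to every agent, so that $f_i=f$.

Let $\mathcal F$ come from all tables that use one signed row, or zero, in each group. This class does not depend on the $u_t$, and $\log|\mathcal F|=O(bm\log(2M+1))=O(b\log^2Q)$.

*The simulation.* Suppose there are fewer than $T$ batches. Answer batch $t$ with the chain truncated after layer $t$. The queries in the first $t$ batches are then independent of $u_t$, and the output is independent of $u_T$. The probability that a deleted link is opened, or that the output has $y_T\ge0.8$, is at most $T(Q+1)/|\mathcal C|<1/4$. Thus at least $T$ batches are needed. ∎

**Proof of part 3.** Let $T=\lfloor c_2\sqrt{bK}\rfloor$ and $k=\lfloor bN/(4T)\rfloor$, so that $1\le k\le N/4$. Draw the $u_t$ as in part 2.

*The instance.* Call the two distant sets of agents odd and even. Give the link in layer $t$ with gate $u_{t-1}$ and payload $(2,u_t)$ to $k$ samples in the set with the parity of $t$. Assigning the links cyclically puts at most $b$ links on each sample. The tables average to $\alpha F$ with $\alpha=k/N\ge b/(8T)$, so $T\le c_1\alpha K$. The class of all tables with at most $b$ links of this form has logarithmic size $O(b\log Q)$.

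*The simulation.* After $\tau$ rounds, delete the links in layers $t$ with $(t-1)D_0>\tau$. Allow each agent at most $Q$ calls. Let $\varphi(i)$ be the distance from agent $i$ to the odd set, capped at $D_0$, and put

$$
\tau_t(i)=(t-1)D_0+\begin{cases}\varphi(i),&t\text{ odd},\\ D_0-\varphi(i),&t\text{ even}.\end{cases}
$$

This quantity changes by at most one along an edge. If agent $i$ holds link $t$, then $\tau_t(i)=(t-1)D_0$, and also $\tau_{t-1}(i)=(t-1)D_0$ when $t\ge2$. By induction on $\tau$, everything agent $i$ sees before round $\tau+1$ depends only on those $u_t$ with $\tau_t(i)\le\tau$.

Consequently, the queries that an owner of link $t$ makes while this link is deleted are independent of its gate $u_{t-1}$. If there are fewer than $(T-1)D_0$ rounds, the output is also independent of $u_T$. The probability that a deleted link is opened, or that the output has $y_T\ge0.8$, is at most $(dTQ+1)/|\mathcal C|<1/4$. Thus at least $(T-1)D_0\ge cD_0\sqrt{bK}$ rounds are needed. ∎
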